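\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newcommand{\I}{\mathcal{I}}
\newcommand{\DC}{\mathbb{DC}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\ARank}{ARank}
\DeclareMathOperator{\Len}{Len}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Exa}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}

\begin{document}

\title{Low Rank Approximation of Dual Complex Matrices\\ with Control of Both Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
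\maketitle

\begin{abstract}
The known Eckart-Young like theorems for dual matrices measure the error by a dual number, and so give absolute priority to the standard part. In this paper, we give the infinitesimal part an arbitrary weight $t>0$. Let $T_t(A)=\left[\begin{smallmatrix}A_{st}&O\\ tA_\I&A_{st}\end{smallmatrix}\right]$ for $A=A_{st}+A_\I\epsilon$. We prove that
$$\inf_{\Rank(B)\le k}\|T_t(A-B)\|_2=\max_{0\le s\le t}\sigma_{2k+1}(T_s(A))$$
for every dual complex matrix $A$ and every $k$. The proof is constructive, and also covers dual real and dual quaternion matrices. We then show that one approximant attains the corresponding singular value bound in all unitarily invariant norms at once, up to an explicit factor. The order of this factor is best possible for the Frobenius and nuclear norms. At $t=0$ the factor is one, and the theorem of Qi, Alexander, Chen, Ling and Luo follows by differentiation. For $t>0$, our approximants can be better than the truncated SVD by an arbitrarily large ratio.
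\end{abstract}

\section{Introduction}

Dual numbers go back to Clifford \cite{Cl73}. A dual complex matrix $A=A_{st}+A_\I\epsilon$, where $\epsilon^2=0$, holds two related data sets, such as phases and relative phases of brain waves \cite{QACLL22}, or a time series and its derivative \cite{WDW24}. A low rank approximation of $A$ compresses the two sets together.

For a complex matrix, the problem
$$\min\{\|A-B\| : \rank(B)\le k\}$$
is solved by the truncated singular value decomposition (SVD) in every unitarily invariant norm \cite{EY36,Mi60}. In 2022, Qi, Alexander, Chen, Ling and Luo \cite{QACLL22} established an SVD of dual complex matrices, and proved that its truncation is optimal for a Frobenius norm whose values are dual numbers. Ling, He and Qi \cite{LHQ22} treated dual quaternion matrices. Wei, Ding and Wei \cite{WDW24} solved the problem for a dual-valued quasi-metric which is more sensitive to the infinitesimal part, and later studied dual-valued unitarily invariant norms \cite{WDW24b}. Chen and Zhang \cite{CZ24} obtained related results for dual quaternion Hermitian matrices.

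Dual numbers are ordered lexicographically. Hence all these criteria accept an arbitrarily large error in $A_\I$ in return for an arbitrarily small gain in $A_{st}$. To control both parts, one needs a real-valued norm. In 2026, Hoyos and Kileel \cite{HK26} characterized the $*$-algebras over which truncated SVDs are optimal for a real-valued Frobenius norm. The dual complex numbers are not among them. To our knowledge, no formula has been available for the distance to the dual matrices of rank at most $k$, for general $k$, in any real-valued norm. In this paper, we supply one.

In the next section, we define norms which give the infinitesimal part a weight $t$, by means of the matrix $T_t(A)$ of the abstract. In Section 3, we describe the closure of the set of matrices of rank at most $k$, and derive a lower bound for the error. Section 4 contains two tools. Neither is new: the first is a theorem announced by Karow \cite{Ka}, and the second is a case of commutant lifting \cite{Sa67,SF68}. We include proofs of both.

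In Section 5, we prove our main result, Theorem \ref{main}. It gives the optimal error in the operator norm exactly, with no assumption on $A$:
$$\inf_{\Rank(B)\le k}\|T_t(A-B)\|_2=\max_{0\le s\le t}\sigma_{2k+1}(T_s(A)).$$
The closest earlier formula is that of Malyshev \cite{Ma99} for the distance to a matrix with a multiple zero eigenvalue. In our terms it is the case $A_\I=I_n$, $k=n-1$, $t=\infty$. It was extended to pencils, under qualification conditions, in \cite{KMNT}. The formula of Bernhardsson, Rantzer and Qiu \cite{BRQ98} for real perturbation values has a similar shape, and also rests on the inertia of a family of Hermitian forms.

In Section 6, we treat the Frobenius norm and all other unitarily invariant norms. Here the singular values of the matrices $T_s(A)$ give the optimal error only up to a factor, and we determine the order of that factor (Theorems \ref{mirsky} and \ref{sharp}). We also recover the theorem of \cite{QACLL22} from the case $t=0$. An algorithm framework and an example are given in Section 7.

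We write vectors in bold type and matrices as capitals. For a complex matrix $M$, $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are its singular values, followed by zeros, and $[M]_j$ is an SVD of $M$ truncated after $j$ terms. Its spectral, Frobenius and nuclear norms are $\|M\|_2$, $\|M\|_F$ and $\|M\|_*$. The Euclidean norm of $\vx$ is $\|\vx\|$. The number of positive eigenvalues of a Hermitian matrix $H$ is $n_+(H)$.

\section{Real-Valued Norms of Dual Complex Matrices}

\subsection{Dual Complex Matrices}

Let $\DC^{m\times n}$ be the set of matrices $A=A_{st}+A_\I\epsilon$ with $A_{st},A_\I\in\CC^{m\times n}$, where $\epsilon$ commutes with complex numbers and $\epsilon^2=0$. For a real number $s$, let
$$T_s(A)=\begin{bmatrix}A_{st}&O\\ sA_\I&A_{st}\end{bmatrix}\in\CC^{2m\times 2n}.$$
The matrix $T_1(A)$ is the usual representation of the map $\vx+\vy\epsilon\mapsto A(\vx+\vy\epsilon)$, see \cite{WDW24}. We have $T_s(AB)=T_s(A)T_s(B)$. With $D_\theta=\diag(I,\theta I)$ of suitable sizes and $\theta\ne0$, we also have
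\begin{equation}\label{scale}
T_{\theta s}(A)=D_\theta T_s(A)D_\theta^{-1}.
\end{equation}

\subsection{Norms}

A unitarily invariant norm on $\CC^{2m\times2n}$ has the form $\|M\|_\Phi=\Phi(\sigma_1(M),\dots,\sigma_\nu(M))$, where $\nu=2\min\{m,n\}$ and $\Phi$ is a symmetric gauge function. We normalize $\Phi(1,0,\dots,0)=1$. By Ky Fan's inequalities, the same expression defines a unitarily invariant norm on complex matrices of any size, and $\|M\|_2\le\|M\|_\Phi\le\|M\|_*$. If $\|M\vz\|\le\|M'\vz\|$ for all $\vz$, then $\|M\|_\Phi\le\|M'\|_\Phi$. Mirsky's theorem \cite{Mi60} says that
\begin{equation}\label{classical}
\|M-M'\|_\Phi\ge\|M-[M]_j\|_\Phi\quad\text{whenever }\rank(M')\le j.
\end{equation}

For $A\in\DC^{m\times n}$ and $t\ge0$, define
$$\|A\|_{\Phi,t}=\|T_t(A)\|_\Phi .$$
This is a norm if $t>0$. We write $\|A\|_{2,t}$, $\|A\|_{F,t}$ and $\|A\|_{*,t}$ in the three usual cases. For $t>0$, $\|A\|_{2,t}$ is the operator norm of $A$ when $\vx+\vy\epsilon$ has norm $(\|\vx\|^2+t^2\|\vy\|^2)^{1/2}$. Moreover,
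$$\|A\|_{F,t}^2=2\|A_{st}\|_F^2+t^2\|A_\I\|_F^2,$$
so that, up to a constant, every positively weighted sum of the two squared errors occurs.

No real-valued norm is invariant under all dual complex unitary matrices, since $1+c\,\mathbf{i}\epsilon$ is unitary for every real $c$. Thus we cannot use the SVD of $A$ to reduce our problem to the diagonal case.

\begin{Prop}\label{mono}
Suppose that $A\in\DC^{m\times n}$ and $0\le s\le t$. Then $T_s(A)$ is a convex combination of $T_t(A)$ and $D_{-1}T_t(A)D_{-1}$, and $\|A\|_{\Phi,s}\le\|A\|_{\Phi,t}$.
\end{Prop}
\begin{proof}
The matrix $T_s(A)$ is affine in $s$, and $T_{-t}(A)=D_{-1}T_t(A)D_{-1}$ by \eqref{scale}. Since $D_{-1}$ is unitary, the inequality follows.
\end{proof}

\section{Ranks and Lengths of Dual Complex Matrices}

By \cite[Theorem 5.2]{QACLL22}, every $B\in\DC^{m\times n}$ has an SVD $B=U\Sigma V^*$. Here $U$ and $V$ are dual complex unitary matrices, and $\Sigma$ is a unique diagonal matrix of nonincreasing nonnegative dual numbers. The number of nonzero entries of $\Sigma$ is $\Rank(B)$. The number of those with nonzero standard part is the appreciable rank $\ARank(B)=\rank(B_{st})$. By \cite[Section 6]{QACLL22}, $\Rank(B)\le k$ if and only if $B=CD$ with $C\in\DC^{m\times k}$ and $D\in\DC^{k\times n}$.

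We call
$$\Len(B)=\Rank(B)+\ARank(B)$$
the length of $B$, and let $\LL_\ell=\{B\in\DC^{m\times n}:\Len(B)\le\ell\}$.

\begin{Prop}\label{length}
Suppose that $B\in\DC^{m\times n}$.
\begin{itemize}
\item[(i)] We have $\rank T_s(B)\le\Len(B)$, with equality if $s\ne0$.
\item[(ii)] The set $\LL_\ell$ is closed, and $\LL_{2k}$ is the closure of the set of matrices of rank at most $k$.
\item[(iii)] If $B\in\LL_{2k}$ and $\rank(B_{st})\ge k$, then $\Rank(B)=\rank(B_{st})=k$. In this case $YB_\I X=O$ for all complex matrices $X,Y$ with $B_{st}X=O$ and $YB_{st}=O$.
\end{itemize}
\end{Prop}
\begin{proof}
Let $r=\ARank(B)$ and $r+q=\Rank(B)$. Rescaling the SVD, we have
\begin{equation}\label{smith}
B=P\diag(I_r,\epsilon I_q,O)\,Q
\end{equation}
with invertible $P$ and $Q$. Since $T_s$ is multiplicative, $\rank T_s(B)$ is $2r+q$ for $s\ne0$ and $2r$ for $s=0$. This proves (i), and shows that $\LL_\ell$ is closed.

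Every matrix of rank at most $k$ lies in $\LL_{2k}$. Conversely, let $2r+q\le2k$. As $\eta\to0$,
$$\begin{bmatrix}\eta\\ \epsilon\end{bmatrix}\begin{bmatrix}\epsilon/\eta&1\end{bmatrix}=\begin{bmatrix}\epsilon&\eta\\0&\epsilon\end{bmatrix}\longrightarrow\epsilon I_2 .$$
By \eqref{smith}, $B$ is thus a limit of matrices of rank at most $r+\lceil q/2\rceil\le k$. This proves (ii).

In (iii), we have $r=k$ and $q=0$. Write $B=CD$ as above. Both $C_{st}$ and $D_{st}$ have rank $k$. Hence $YC_{st}=O$ and $D_{st}X=O$. The conclusion follows from $B_\I=C_{st}D_\I+C_\I D_{st}$.
\end{proof}

By (ii), the infimum of the error over the matrices of rank at most $k$ equals its minimum over $\LL_{2k}$. The example $A=\epsilon I_2$, $k=1$ shows that the closure is needed for a minimizer to exist.

\begin{Prop}\label{lower}
Suppose that $A\in\DC^{m\times n}$, $B\in\LL_\ell$ and $t\ge0$. Then
$$\|A-B\|_{\Phi,t}\ge\max_{0\le s\le t}\|T_s(A)-[T_s(A)]_\ell\|_\Phi .$$
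\end{Prop}
\begin{proof}
By Proposition \ref{mono}, the left side is at least $\|T_s(A)-T_s(B)\|_\Phi$. Since $\rank T_s(B)\le\ell$, we may apply \eqref{classical}.
\end{proof}

\section{Hermitian Forms and Contractions}

We use Yuan's lemma \cite{Yu90} in the following form. If every convex combination of two quadratic forms on a finite-dimensional real space takes a positive value, then there is a vector at which both forms are positive. This applies to Hermitian forms, regarded as real quadratic forms.

The following extension to subspaces was announced by Karow \cite{Ka}.

\begin{Prop}\label{pair}
Suppose that $H_0,H_1\in\CC^{n\times n}$ are Hermitian, and that $H_\theta=(1-\theta)H_0+\theta H_1$ satisfies $n_+(H_\theta)\ge p\ge1$ for all $\theta\in[0,1]$. Then there is a subspace of dimension $p$ on which both $H_0$ and $H_1$ are positive definite.
\end{Prop}
\begin{proof}
By compactness, there is $\eta>0$ such that the $p$th largest eigenvalue of $H_\theta$ exceeds $2\eta$ for all $\theta$. Any Hermitian pair with $\|H_i'-(H_i-\eta I)\|_2<\eta$ again satisfies the hypothesis, and $H_i-H_i'$ is positive definite. It suffices to treat one such pair. We may therefore assume that $H_0$ is invertible and that the real polynomial $f(z)=\det(zH_0-H_1)$ has $n$ distinct roots. Indeed, this fails only on a real algebraic set of pairs, and diagonal pairs show that this set is proper.

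Let $C=H_0^{-1}H_1$, so that $C^*H_0=H_0C$. Let $f_j$ be the irreducible real factors of $f$, and $V_j=\ker f_j(C)$. Then $\CC^n=\bigoplus_jV_j$ and $\dim V_j=\deg f_j\le2$. If $i\ne j$, each $\vx\in V_i$ has the form $f_j(C)\vx'$. Hence $\vx^*H_0\vy=(\vx')^*H_0f_j(C)\vy=0$ for $\vy\in V_j$. As $H_1=H_0C$, the spaces $V_j$ are mutually orthogonal for both forms. Thus $n_+(H_\theta)$ is the sum of the contributions of the $V_j$.

Suppose that $\dim V_j=2$. Then $C$ has no real eigenvalue on $V_j$. So $\alpha H_0+\beta H_1$ is nondegenerate on $V_j$ for all $(\alpha,\beta)$ on the real unit circle, and its inertia there is constant. Comparing antipodal points, we see that it has exactly one positive eigenvalue. By Yuan's lemma, $V_j$ contains a vector which is positive for both forms.

Suppose that $\dim V_j=1$. The set of $\theta\in[0,1]$ for which $H_\theta$ is positive on $V_j$ is empty, or is $[0,1]$, or has the form $[0,b)$ or $(a,1]$.

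Let $c$ be the number of spaces $V_j$ which have dimension two, or have dimension one and positivity set $[0,1]$. Each of them supplies a vector positive for both forms. If $c\ge p$, we are done. Otherwise let $q=p-c$. Every $\theta\in[0,1]$ lies in at least $q$ of the remaining intervals. Order them as $[0,b_i)$ with $b_1\ge b_2\ge\cdots$, and $(a_i,1]$ with $a_1\le a_2\le\cdots$. Taking $\theta=0$ and $\theta=1$, we see that there are at least $q$ intervals of each kind. We claim that
$$a_{q+1-i}<b_i,\qquad i=1,\dots,q.$$
Otherwise $\theta=b_i$ would lie in at most $i-1$ intervals of the first kind and at most $q-i$ of the second kind, a contradiction.

Thus $[0,b_i)$ and $(a_{q+1-i},1]$ cover $[0,1]$. By Yuan's lemma, the sum of the two corresponding lines contains a vector positive for both forms. We now have $c+q=p$ such vectors, mutually orthogonal for both forms. They span the required subspace.
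\end{proof}

Write vectors of $\CC^{2n}$ as $\vz=(\vx,\vy)$, and let $N(\vx,\vy)=(\mathbf 0,\vx)$. This is multiplication by $\epsilon$. The next proposition is a case of the commutant lifting theorem \cite{Sa67,SF68}. We prove it by the standard method of extending an isometry.

\begin{Prop}\label{lift}
Suppose that $A\in\DC^{m\times n}$, that $\X\subset\CC^{2n}$ is a subspace with $N\X\subset\X$, and that $\|T_1(A)\vz\|\le\|\vz\|$ for all $\vz\in\X$. Then there is $E\in\DC^{m\times n}$ such that $\|E\|_{2,1}\le1$ and $T_1(E)\vz=T_1(A)\vz$ for all $\vz\in\X$.
\end{Prop}
\begin{proof}
There is a linear map $R:\X\to\CC^{2n}$ with $\|R\vz\|^2=\|\vz\|^2-\|T_1(A)\vz\|^2$. For $\vz=(\vx,\vy)\in\X$, we have $\|RN\vz\|^2=\|\vx\|^2-\|A_{st}\vx\|^2$. Therefore
$$\|\vy\|^2+\|RN\vz\|^2=\|A_\I\vx+A_{st}\vy\|^2+\|R\vz\|^2 .$$
So $(\vy,RN\vz)\mapsto(A_\I\vx+A_{st}\vy,R\vz)$ is a well-defined linear isometry on a subspace. Extend it by zero on the orthogonal complement. We obtain a matrix $C$ with $\|C\|_2\le1$ and
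\begin{equation}\label{iso}
\begin{bmatrix}C_{11}&C_{12}\\C_{21}&C_{22}\end{bmatrix}\begin{bmatrix}\vy\\RN\vz\end{bmatrix}=\begin{bmatrix}A_\I\vx+A_{st}\vy\\R\vz\end{bmatrix},\qquad\vz=(\vx,\vy)\in\X.
\end{equation}
Applying \eqref{iso} to $N\vz$, we get $C_{11}\vx=A_{st}\vx$ and $C_{21}\vx=RN\vz$. The first row of \eqref{iso} then reads $C_{11}\vy+C_{12}C_{21}\vx=A_\I\vx+A_{st}\vy$. Let
$$E=C_{11}+C_{12}C_{21}\epsilon .$$
Then $T_1(E)$ and $T_1(A)$ agree on $\X$. For arbitrary $\vx,\vy\in\CC^n$, we use $\|C\|_2\le1$ twice to get
$$\|C_{11}\vx\|^2+\|C_{11}\vy+C_{12}C_{21}\vx\|^2\le\|C_{11}\vx\|^2+\|\vy\|^2+\|C_{21}\vx\|^2\le\|\vx\|^2+\|\vy\|^2 .$$
Hence $\|E\|_{2,1}\le1$.
\end{proof}

\section{An Eckart-Young Theorem for the Operator Norm}

We are ready to show that the bound of Proposition \ref{lower} is exact for the operator norm.

\begin{Thm}\label{main}
Suppose that $A\in\DC^{m\times n}$ and $t>0$. Then for every integer $\ell\ge0$,
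\begin{equation}\label{formula}
\min_{B\in\LL_\ell}\|A-B\|_{2,t}=\max_{0\le s\le t}\sigma_{\ell+1}\begin{bmatrix}A_{st}&O\\ sA_\I&A_{st}\end{bmatrix}.
\end{equation}
In particular, for every $k\ge1$,
\begin{equation}\label{formulak}
\inf_{\Rank(B)\le k}\|A-B\|_{2,t}=\max_{0\le s\le t}\sigma_{2k+1}(T_s(A)).
\end{equation}
If this number is less than $\sigma_k(A_{st})$, then the infimum is attained.
\end{Thm}
\begin{proof}
Multiplying all infinitesimal parts by $t$ preserves lengths. So we may assume that $t=1$. The minimum in \eqref{formula} exists, as $\LL_\ell$ is closed and nonempty. Let $d$ be the right side of \eqref{formula}. By Proposition \ref{lower}, the minimum is at least $d$.

Take any $\delta>d$ which is not a singular value of $A_{st}$. It suffices to find $B\in\LL_\ell$ with $\|A-B\|_{2,1}\le\delta$. Replacing $A$ by $A/\delta$, we assume that $\delta=1$. Let
\begin{equation}\label{GFK}
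G=I_n-A_{st}^*A_{st},\qquad F=G^{-1}A_{st}^*A_\I,\qquad K=A_\I^*A_\I+F^*GF,
\end{equation}
where $G$ is invertible by the choice of $\delta$. Completing the square, we have for $\vz=(\vx,\vy)$,
\begin{equation}\label{square}
\|\vz\|^2-\|T_s(A)\vz\|^2=\vx^*(G-s^2K)\vx+(\vy-sF\vx)^*G(\vy-sF\vx).
\end{equation}
For $0\le s\le1$ we have $\sigma_{\ell+1}(T_s(A))<1$. So the form on the left has at least $2n-\ell$ positive eigenvalues. By Sylvester's law of inertia,
\begin{equation}\label{inertia}
n_+(G-\theta K)\ge p:=\max\{0,\,2n-\ell-n_+(G)\}\qquad\text{for all }\theta\in[0,1].
\end{equation}

By Proposition \ref{pair}, there is a subspace $\mathcal U\subset\CC^n$ of dimension $p$ on which both $G$ and $G-K$ are positive definite. If $p=0$, we take $\mathcal U=\{\mathbf 0\}$. Adding a maximal positive subspace of the $G$-orthogonal complement of $\mathcal U$, we obtain a subspace $\mathcal V\supset\mathcal U$ of dimension $n_+(G)$ on which $G$ is positive definite. Let
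\begin{equation}\label{X}
\X=\{(\vx,F\vx+\mathbf v):\vx\in\mathcal U,\ \mathbf v\in\mathcal V\}.
\end{equation}
Then $\dim\X=p+n_+(G)\ge2n-\ell$. Since $\mathcal U\subset\mathcal V$, we have $N\X\subset\X$. By \eqref{square} with $s=1$, we have $\|T_1(A)\vz\|\le\|\vz\|$ on $\X$.

Let $E$ be given by Proposition \ref{lift}, and let $B=A-E$. Then $T_1(B)$ vanishes on $\X$. Hence $\Len(B)=\rank T_1(B)\le\ell$, while $\|A-B\|_{2,1}\le1$. This proves \eqref{formula}.

Now \eqref{formulak} follows from Proposition \ref{length}(ii). If its value is less than $\sigma_k(A_{st})$, then a minimizer $B\in\LL_{2k}$ satisfies $\|A_{st}-B_{st}\|_2<\sigma_k(A_{st})$. Thus $\rank(B_{st})\ge k$, and $\Rank(B)=k$ by Proposition \ref{length}(iii).
\end{proof}

\begin{Rem}
Theorem \ref{main} also holds for dual real and dual quaternion matrices, with $B$ of the same kind as $A$. The form \eqref{smith} is available by Gaussian elimination, and the parameters $s,t,\theta,\delta,\eta$ are real. In the real case the proof is unchanged. In the quaternion case, the only change is in Proposition \ref{pair}. There we take $f(z)$ to be the Moore determinant of $zH_0-H_1$. It is a real polynomial in $z$ and the real coordinates of the pair, and its fourth power is the determinant of $zH_0-H_1$ acting on $\mathbb R^{4n}$, see \cite{As96}. Hence $V_j=\ker f_j(C)^4$ has quaternion dimension $\deg f_j$, and the argument goes through with $f_j(C)^4$ in place of $f_j(C)$.
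\end{Rem}

The theorem also tells us which separate tolerances for the two parts can be met.

\begin{Cor}\label{two}
Suppose that $A\in\DC^{m\times n}$ and $\alpha,\beta>0$. Let $d$ be the right side of \eqref{formula} for $t=\alpha/\beta$.
\begin{itemize}
\item[(i)] If $d\le\alpha$, then some $B\in\LL_\ell$ satisfies $\|A_{st}-B_{st}\|_2\le\alpha$ and $\|A_\I-B_\I\|_2\le\beta$. If $d>\frac{1+\sqrt5}2\alpha$, then there is no such $B$.
\item[(ii)] With the convention $\min\emptyset=\infty$,
$$\min\{\|A_{st}-B_{st}\|_2:B\in\LL_\ell,\ B_\I=A_\I\}=\sup_{s\ge0}\sigma_{\ell+1}(T_s(A)).$$
\end{itemize}
\end{Cor}
\begin{proof}
Each block of $T_t(A-B)$ has norm at most $\|A-B\|_{2,t}$. If each block has norm at most $\alpha$, then $\|A-B\|_{2,t}\le\alpha\left\|\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]\right\|_2=\frac{1+\sqrt5}2\alpha$. So (i) follows from \eqref{formula}.

Let $\gamma$ be the supremum in (ii). It is a lower bound by Proposition \ref{lower}. If $\gamma<\infty$, the minimizers in \eqref{formula} satisfy $\|A_{st}-B_{st}\|_2\le\gamma$ and $\|A_\I-B_\I\|_2\le\gamma/t$. Take a limit point as $t\to\infty$.
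\end{proof}

If $B_\I=I_n$, then $\Len(B)=n+\rank(B_{st}^2)$. So (ii) with $A_\I=I_n$ and $\ell=2n-2$ is Malyshev's formula \cite{Ma99}.

For the next section, we need a version in which the tolerance depends on the direction.

\begin{Cor}\label{weighted}
Suppose that $A\in\DC^{m\times n}$, $t>0$, and $S$ is a complex matrix with $n$ columns. Let $\hat S=\diag(S,S)$. Then the following are equivalent.
\begin{itemize}
\item[(i)] There is $B\in\LL_\ell$ such that $\|T_t(A-B)\vz\|\le\|\hat S\vz\|$ for all $\vz$.
\item[(ii)] For each $s\in[0,t]$, there is $M_s\in\CC^{2m\times2n}$ of rank at most $\ell$ such that $\|(T_s(A)-M_s)\vz\|\le\|\hat S\vz\|$ for all $\vz$.
\end{itemize}
\end{Cor}
\begin{proof}
If (i) holds, take $M_s=T_s(B)$, and use Proposition \ref{mono} together with $\|\hat SD_{-1}\vz\|=\|\hat S\vz\|$.

Assume (ii). For $\eta>0$, let $W=(S^*S+\eta I)^{1/2}$ and $\hat W=\diag(W,W)$. Then $\|T_s(AW^{-1})-M_s\hat W^{-1}\|_2\le1$, so $\sigma_{\ell+1}(T_s(AW^{-1}))\le1$ for $s\in[0,t]$. By Theorem \ref{main}, there is $B'\in\LL_\ell$ with $\|AW^{-1}-B'\|_{2,t}\le1$. Then $B_\eta=B'W\in\LL_\ell$ and $\|T_t(A-B_\eta)\vz\|\le\|\hat W\vz\|$ for all $\vz$. The matrices $B_\eta$ stay bounded as $\eta\to0$, and any limit point satisfies (i).
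\end{proof}

Note that the matrices $M_s$ need no block structure, and need not be related for different $s$.

\section{A Mirsky Like Theorem for Unitarily Invariant Norms}

Fix $A\in\DC^{m\times n}$, $k\ge1$ and $t\ge0$. Let
$$\tau_\Phi=\max_{0\le s\le t}\|T_s(A)-[T_s(A)]_{2k}\|_\Phi .$$
For example, $\tau_F^2=\max_{0\le s\le t}\sum_{j>2k}\sigma_j(T_s(A))^2$, and $\tau_2$ is the right side of \eqref{formulak}. We have $\tau_2\le\tau_\Phi\le\tau_*$. By Proposition \ref{lower},
\begin{equation}\label{tau}
\|A-B\|_{\Phi,t}\ge\tau_\Phi\qquad\text{for all }B\in\LL_{2k}.
\end{equation}
If $\tau_2=0$, the error zero is attained by $A$ when $t>0$, and by $A_{st}$ when $t=0$. So we assume that $\tau_2>0$, and let
$$\kappa=\frac{t\|A_\I\|_*}{\tau_2},\qquad L=\min\{k,\ \log_2(1+\kappa)\}.$$

\begin{Thm}\label{mirsky}
Suppose that $A$, $k$ and $t$ are as above. Then there is a single matrix $B\in\LL_{2k}$ such that
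$$\tau_F\le\|A-B\|_{F,t}\le\sqrt{1+40L}\;\tau_F$$
and, for every unitarily invariant norm,
$$\tau_\Phi\le\|A-B\|_{\Phi,t}\le(1+32L)\,\tau_\Phi .$$
\end{Thm}
\begin{proof}
The lower bounds are \eqref{tau}. For the upper bounds, we consider three cases.

\emph{Case 1: $\kappa\le1$.} Then $\kappa^2\le\kappa\le\log_2(1+\kappa)=L$. Let $B=[A_{st}]_k$. The block diagonal part of $T_t(A-B)$ is $T_0(A)-[T_0(A)]_{2k}$. The remaining block $tA_\I$ has nuclear norm $\kappa\tau_2$. Hence $\|A-B\|_{\Phi,t}\le(1+\kappa)\tau_\Phi$ and $\|A-B\|_{F,t}^2\le(1+\kappa^2)\tau_F^2$.

In the other two cases $t>0$, and we may assume that $t=1$.

\emph{Case 2: $\kappa>1$ and $L=\log_2(1+\kappa)$.} Let $J=\lceil\log_2\kappa\rceil$. Then $L>1$ and $J\le L+1$. For $j=0,\dots,J$, let $s_j=2^{-j}$ and
$$R_j=T_{s_j}(A)-[T_{s_j}(A)]_{2k}=[R_j'\ \ R_j''],$$
where $R_j'$ and $R_j''$ have $n$ columns. Let $S$ be obtained by stacking all the matrices $R_j'$, $R_j''$ and $s_JA_\I$ vertically. Since $\|s_JA_\I\|_*\le\tau_2$, we have
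\begin{equation}\label{Sbound}
\|S\|_\Phi\le(2J+3)\tau_\Phi\le7L\tau_\Phi,\qquad\|S\|_F^2\le(J+2)\tau_F^2\le4L\tau_F^2 .
\end{equation}

Let $\vz=(\vx,\vy)$. If $s_J\le s\le1$, write $s=\theta s_j$ with $\frac12\le\theta\le1$, and let $M_s=D_\theta[T_{s_j}(A)]_{2k}D_\theta^{-1}$. By \eqref{scale},
$$\|(T_s(A)-M_s)\vz\|=\|D_\theta(R_j'\vx+\theta^{-1}R_j''\vy)\|\le\|S\vx\|+2\|S\vy\| .$$
If $0\le s<s_J$, let $M_s=[T_{s_J}(A)]_{2k}$. Then
$$\|(T_s(A)-M_s)\vz\|\le\|R_J\vz\|+s_J\|A_\I\vx\|\le2\|S\vx\|+\|S\vy\| .$$
In both situations, $\rank(M_s)\le2k$ and the bound is at most $\sqrt5\,\|\hat S\vz\|$. By Corollary \ref{weighted}, there is $B\in\LL_{2k}$ with $\|T_1(A-B)\vz\|\le\sqrt5\,\|\hat S\vz\|$ for all $\vz$. This $B$ does not depend on $\Phi$. By \eqref{Sbound},
$$\|A-B\|_{\Phi,1}\le2\sqrt5\,\|S\|_\Phi\le32L\tau_\Phi,\qquad\|A-B\|_{F,1}^2\le10\|S\|_F^2\le40L\tau_F^2 .$$

\emph{Case 3: $\kappa>1$ and $L=k$.} By Theorem \ref{main}, there is $B'\in\LL_{2k}$ with $\|A-B'\|_{2,1}=\tau_2$. Let $P$ be the orthogonal projection onto the sum of the ranges of $[A_{st}]_k^*$ and $[A_\I]_{2k}^*$. Let $Q=I-P$ and $B=B'P\in\LL_{2k}$. Then
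$$T_1(A-B)=T_1(A-B')\begin{bmatrix}P&O\\O&P\end{bmatrix}+\begin{bmatrix}A_{st}Q&O\\O&A_{st}Q\end{bmatrix}+\begin{bmatrix}O&O\\A_\I Q&O\end{bmatrix}.$$
The first term has rank at most $6k$ and spectral norm at most $\tau_2$. The second has $\Phi$-norm at most $\tau_\Phi$, because $A_{st}Q=(A_{st}-[A_{st}]_k)Q$. So does the third, because $A_\I Q=(A_\I-[A_\I]_{2k})Q$ and $\sigma_j(A_\I)\le\sigma_j(T_1(A))$ for all $j$. The three terms are mutually orthogonal in the Frobenius inner product. Hence $\|A-B\|_{\Phi,1}\le(6k+2)\tau_\Phi$ and $\|A-B\|_{F,1}^2\le(6k+2)\tau_F^2$. This completes the proof.
\end{proof}

The next theorem shows that the orders $\sqrt L$ and $L$ cannot be lowered, either in terms of $k$ or in terms of $\kappa$.

\begin{Thm}\label{sharp}
Suppose that $k\ge1$ and $t=1$. Let $\Lambda=\diag(2,4,\dots,2^k)$ and
$$A=\begin{bmatrix}kI_k&O\\O&O\end{bmatrix}+\begin{bmatrix}O&k\Lambda\\k\Lambda&\Lambda\end{bmatrix}\epsilon\in\DC^{2k\times2k}.$$
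Then $\tau_2>0$, $\kappa\le(2k+1)2^{k+5}$, and every $B\in\LL_{2k}$ satisfies
$$\|A-B\|_{F,1}\ge\frac{\sqrt k}{32}\,\tau_F,\qquad\|A-B\|_{*,1}\ge\frac k{16}\,\tau_* .$$
\end{Thm}
\begin{proof}
We first show that $\tau_*\le4$. The matrix $T_0(A)$ has rank $2k$. Let $s>0$. Up to permutations and zero rows and columns, $T_s(A)$ is the direct sum of the matrices
$$\begin{bmatrix}k&0&0\\0&ku_j&k\\ku_j&u_j&0\end{bmatrix},\qquad u_j=2^js,\quad j=1,\dots,k.$$
Such a matrix becomes singular if its $(3,2)$ entry is replaced by $0$. It also becomes singular if its $(1,3)$ entry is replaced by $-1/u_j$. Thus the nuclear norm distance from $T_s(A)$ to the matrices of rank at most $2k$ is at most $\sum_j\min\{u_j,1/u_j\}\le4$. Hence $\tau_F\le\tau_*\le4$.

Next, let $B\in\LL_{2k}$, $E=A-B$ and $e=\|E\|_{*,1}$. We claim that $e\ge k/4$. Assume that $e<k/4$. Partition $E_{st}=(E_{ij})$ into $k\times k$ blocks. Then $kI-E_{11}$ is invertible, and its inverse has spectral norm at most $4/(3k)$. So $\rank(B_{st})\ge k$, and Proposition \ref{length}(iii) applies. Let
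$$X=(kI-E_{11})^{-1}E_{12},\qquad Y=E_{21}(kI-E_{11})^{-1}.$$
Their nuclear norms are at most $4e/(3k)<1/3$. Since $B_{st}$ has rank exactly $k$, it is annihilated by $\left[\begin{smallmatrix}X\\I\end{smallmatrix}\right]$ on the right and by $[Y\ \ I]$ on the left. By Proposition \ref{length}(iii),
$$\Lambda+kY\Lambda+k\Lambda X=[Y\ \ I]\,A_\I\begin{bmatrix}X\\I\end{bmatrix}=[Y\ \ I]\,E_\I\begin{bmatrix}X\\I\end{bmatrix}.$$
Multiply by $\Lambda^{-1}$ and take traces. We get
$$k\le k|\tr Y|+k|\tr X|+\frac12\cdot\frac{10}9\,\|E_\I\|_*\le\frac83e+\frac59e<k,$$
a contradiction. This proves the claim.

Since $T_1(E)$ has order $4k$, we also have $\|E\|_{F,1}\ge\sqrt k/8$ and $\|E\|_{2,1}\ge1/16$. The two stated inequalities follow. Finally, $\tau_2\ge1/16$ by Theorem \ref{main}, and $\|A_\I\|_*\le(2k+1)2^{k+1}$. This gives the bound on $\kappa$.
\end{proof}

\begin{Rem}
For $t=0$ we have $L=0$, and \eqref{tau} and Theorem \ref{mirsky} reduce to the classical theorem for standard parts. This case already implies \cite[Theorem 7.1]{QACLL22}, by the following routine perturbation argument.

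Write $M(\eta)=M_{st}+\eta M_\I$ for a dual complex matrix $M$. The dual-valued Frobenius norm of $M$ is the dual number $a+b\epsilon$ for which $\|M(\eta)\|_F=a+b\eta+O(\eta^2)$ as $\eta\downarrow0$. Let $A=U\Sigma V^*$ be an SVD, let $A_k$ be its truncation, and let $\Rank(B)\le k$. Up to $O(\eta^2)$, the matrices $U(\eta)$ and $V(\eta)$ are unitary, $A(\eta)$ equals $U(\eta)\Sigma(\eta)V(\eta)^*$, and $B(\eta)$ has rank at most $k$. For small $\eta>0$, the diagonal of $\Sigma(\eta)$ is nonnegative and nonincreasing. So \eqref{tau} with $t=0$, applied to $A(\eta)$, gives
$$\|(A-A_k)(\eta)\|_F\le\|(A-B)(\eta)\|_F+O(\eta^2).$$
Comparing the terms of order zero and one, we obtain the inequality of \cite{QACLL22} between dual numbers.
\end{Rem}

\section{An Algorithm Framework and an Example}

\subsection{Computing the Approximation}

The proof of Theorem \ref{main} gives the following procedure. We state it in exact arithmetic, and do not study its numerical stability. The input is $A$, $t$, $\ell$, and a level $\delta>0$ which is not a singular value of $A_{st}$.

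\begin{itemize}
\item[]\underline{Step 1:} Replace $A$ by $(A_{st}+tA_\I\epsilon)/\delta$. Compute $G$, $F$ and $K$ by \eqref{GFK}.
\item[]\underline{Step 2:} Test \eqref{inertia} at $\theta=0$, at $\theta=1$, and at the roots of $\det(G-\theta K)$ in $[0,1]$. If the test fails, stop: the optimal error is at least $\delta$.
\item[]\underline{Step 3:} Compute $\mathcal U$ from the eigenvectors of the pair $(G,G-K)$, slightly perturbed as in the proof of Proposition \ref{pair}. Extend $\mathcal U$ to $\mathcal V$, and form $\X$ by \eqref{X}.
\item[]\underline{Step 4:} Take the solution $C$ of \eqref{iso} with least Frobenius norm. With the original $A$, return
$$B=A-\delta\left(C_{11}+t^{-1}C_{12}C_{21}\epsilon\right).$$
\end{itemize}

The output satisfies $\Len(B)\le\ell$ and $\|A-B\|_{2,t}\le\delta$. The at most $n+2$ tests in Step 2 suffice, because $n_+(G-\theta K)$ is lower semicontinuous and is constant between consecutive roots. Bisection on $\delta$ gives the optimal error to any accuracy.

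\subsection{Comparison with the Truncated SVD}

\begin{Exa}
Let $k=t=1$, $c\ge1$, and $A=\diag(1+c\epsilon,\ c\epsilon)$. This matrix is its own SVD. The truncation $\diag(1+c\epsilon,0)$ has error $c$ in every norm $\|\cdot\|_{\Phi,1}$. More generally, any criterion which first minimizes the standard error chooses $B_{st}=A_{st}$. By Proposition \ref{length}(iii), the $(2,2)$ entry of $B_\I$ is then zero, and the error is at least $c$.

Let $u=sc$ and $\rho=(u+\sqrt{u^2+4})/2$. The singular values of $T_s(A)$ are $\rho$, $1/\rho$, $u$ and $0$. Hence $\sigma_3(T_s(A))=\min\{u,1/\rho\}$. Its maximum is $1/\sqrt2$, and is attained only at the interior point $s=1/(\sqrt2\,c)$. So the maximum in \eqref{formula} cannot be restricted to the endpoints. By Theorem \ref{main}, the optimal error in the operator norm is $1/\sqrt2$ for every $c\ge1$. It is attained by the rank one matrix
$$B=\frac12\begin{bmatrix}1&-1\\1&-1\end{bmatrix}+cI_2\,\epsilon,\qquad\text{for which}\quad A-B=\frac12\begin{bmatrix}1&1\\-1&1\end{bmatrix}.$$
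Also $\|A-B\|_{F,1}=\sqrt2$. Thus, in both the operator norm and the Frobenius norm, the ratio of the error of the truncated SVD to that of $B$ tends to infinity with $c$.
\end{Exa}

\end{document}
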